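# A Short Proof of Faster Convergence for Unknown-Game Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**—We revisit unknown-game bandits, in which $N$ agents repeat a general-sum game for $T$ rounds and each sees only the reward of its own action. Huang and Pan showed that self-play of their OFTRL-LogBar-Bandit algorithm has swap regret $\tilde O(T^{1/4})$. We give an elementary proof for the same algorithm and learning rate, with no self-concordance, stability lemma, or Markov chain tree theorem. With at most $A_{\max}$ actions per agent, we bound the total swap regret by
$$\Big(33+\frac{A_{\max}}{2048N}\Big)N^{3/2}A_{\max}^2T^{1/4}(\ln T)^{3/4}+N .$$
The published bound has $192$ as its leading factor. However, its derivation drops a factor $A_{\max}$ at one step, and yields $64+A_{\max}/8$ once this is restored. Our bound improves on the repaired bound for every game, and implies the published one whenever $A_{\max}\le 3\cdot10^5N$. For unrestricted $A_{\max}$ and $T$, we obtain the published bound only after changing the regularizer.

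## I. INTRODUCTION

In a multi-armed bandit problem, a learner repeatedly picks an action and sees the reward of that action alone. In unknown-game bandits, several such learners interact, and each reward depends on the strategies of all of them. Performance is measured by *swap regret*, because small swap regret for every agent makes the empirical play an approximate correlated equilibrium.

Against an adversary, swap regret grows as $\sqrt T$. The authors of [1] showed that agents who all run one optimistic follow-the-regularized-leader (OFTRL) algorithm achieve $\tilde O(T^{1/4})$. Their proof has five technical layers:

- the theory of self-concordant barriers;
- an induction involving an auxiliary leader sequence;
- a change of coordinates on the simplex, with an inversion of the Hessian;
- multiplicative stability of the iterates;
- the Markov chain tree theorem.

Much of this work serves to keep consecutive iterates close enough for local estimates to apply.

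Our contribution is a proof that needs none of these layers. Its estimates hold for every pair of positive stochastic matrices, so the iterates never have to be shown close. A maximum principle controls the stationary distribution, and one telescoping identity controls the regret. The analytic tools are $\ln x\le x-1$ and the Cauchy–Schwarz inequality. The complete proof is in Sec. V-A and invokes no result from the literature. Sec. V-B describes the gap in [1] and states exactly which of the printed constants we recover.

## II. RELATED WORKS

**Faster Regret Convergence in Games:** The algorithm combines the reduction from swap to external regret in [2] with optimistic learning [3]. The authors of [4] used a negative movement term in the regret bound to pay for the variation of the rewards. This idea was carried over to swap regret in [5], [6], where the tree theorem controls the stationary distribution. The log-barrier analysis in [6] is the basis of [1].

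For bandit feedback, the estimator, the last-observed-reward predictor, and the bound on its error by an $\ell_1$ path length come from [7]. We reuse that bound, and we finish by completing a square as in [1], [7]. The sharper path-length bound in [8] concerns a different algorithm and an oblivious adversary. To our knowledge, the argument of [1] is the only earlier proof of the result studied here.

**Origins of the Proof Techniques:** Analyzing OFTRL with a single sequence of iterates is a known technique; see [9]. Entrywise perturbation bounds for stationary distributions, and the device of changing one row at a time, go back to [10].

Under full information, the authors of [11] derive regret bounds from a Bregman-type stability bound for fixed points, while retaining an auxiliary sequence. As we recall it, [12] also avoids local norms through a sensitivity bound for stationary distributions. We therefore claim no novelty for this strategy or for the type of estimate in Lemma V.1. The Hellinger distance likewise appears in recent full-information analyses such as [13].

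## III. PROBLEM FORMULATION

Agent $n\in[N]$ has a set $\mathcal A_n$ of $A_n$ actions and a reward function $u_n$ from joint actions to $[0,1]$. Let $A_{\max}:=\max_n A_n$. We assume $T\ge2$, since the regret of one round is at most $1$.

In round $t$, each agent chooses a mixed strategy $p_n^t$ based on the past and draws $a_n^t\sim p_n^t$. As in [1], it observes only the entry $u_n^t(a_n^t)$ of the vector
$$u_n^t(a):=\mathbf E_{a_{-n}\sim p_{-n}^t}[u_n(a;a_{-n})],$$
where $p_{-n}^t$ is the product of the other agents' strategies. We set $u_n^0:=0$. The swap regret is
$$R_n^{\rm swa}(T):=\max_{F:\mathcal A_n\to\mathcal A_n}\mathbf E\sum_{t=1}^T\big(u_n^t(F(a_n^t))-u_n^t(a_n^t)\big).\tag{1}$$
It is nonnegative, as $F$ may be the identity. A bound on the sum over agents therefore also bounds each agent's regret.

## IV. THE OFTRL-LOGBAR-BANDIT ALGORITHM

We state the algorithm of [1] in matrix form. Fix an agent and drop the index $n$. Let $\mathcal Q$ be the set of $A\times A$ row-stochastic matrices with positive entries. Write $\langle\cdot,\cdot\rangle$ for the entrywise inner product, and let $\psi(Q):=-\sum_{a,b}\ln Q(a,b)$.

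The predictor $m^t(a)$ is the last reward observed for action $a$ before round $t$, or $0$ if there is none. The prediction error and the reward estimator are
$$\varepsilon^t:=u^t(a^t)-m^t(a^t),\qquad \hat u^t:=m^t+\frac{\varepsilon^t}{p^t(a^t)}\,e_{a^t},\tag{2}$$
where $e_a$ is a standard basis vector. Given the past, $\hat u^t$ has mean $u^t$.

Let $p^0$ be uniform, and put $U^t:=p^t(\hat u^t)^\top$ and $M^t:=p^{t-1}(m^t)^\top$. In round $t$, the agent computes
$$Q^t:=\arg\max_{Q\in\mathcal Q}\Phi^t(Q),\qquad \Phi^t(Q):=\eta\Big\langle Q,\;M^t+\sum_{s<t}U^s\Big\rangle-\psi(Q).\tag{3}$$
It then plays the stationary distribution $p^t$ of $Q^t$, so that $(p^t)^\top Q^t=(p^t)^\top$. (Equation (3) of [1] prints $p^{t-1}$ on one side, but the text and proofs there use the stationary distribution.)

The maximizer exists and is unique because $\psi$ is strictly convex and diverges at the boundary. Problem (3) separates over rows, which are the subroutines of [1]. Since $M^1=0$, the matrix $Q^1$ is uniform and $p^1=p^0$.

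## V. ANALYTICAL RESULTS FOR OFTRL-LOGBAR-BANDIT

We first fix notation. The Bregman divergence of $\psi$ is
$$D(Q',Q)=\sum_{a,b}h\Big(\frac{Q'(a,b)}{Q(a,b)}\Big),\qquad h(x):=x-1-\ln x\ \ge\ (\sqrt x-1)^2,\tag{4}$$
where the inequality is $\ln\sqrt x\le\sqrt x-1$. Since $x-1=(\sqrt x-1)^2+2(\sqrt x-1)$, it follows that, with $D=D(Q',Q)$,
$$|Q'(a,b)-Q(a,b)|\le\big(D+2\sqrt D\big)\,Q(a,b)\quad\text{for all }a,b.\tag{5}$$

For distributions, we use the Hellinger metric $H(p,p'):=\|\sqrt p-\sqrt{p'}\|_2$. It satisfies
$$\tfrac12\|p-p'\|_1\le H(p,p'),\qquad H\Big(\bigotimes_kp_k,\bigotimes_kp_k'\Big)^2\le\sum_kH(p_k,p_k')^2.\tag{6}$$
The first inequality is Cauchy–Schwarz. The second holds because $1-H^2/2=\sum_a\sqrt{p(a)p'(a)}$ lies in $[0,1]$ and is multiplicative over products. Recall also that the means of a $[0,1]$-valued function under $p$ and $p'$ differ by at most $\frac12\|p-p'\|_1$.

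For the analysis only, define $Q^{T+1}$ by (3) with $M^{T+1}:=0$. Write $D^t:=D(Q^{t+1},Q^t)$.

### A. Regret Bounds

The first lemma transfers movement from the matrices to the strategies.

**Lemma V.1.** *If $Q,Q'\in\mathcal Q$ have stationary distributions $p,p'$, then $H(p,p')^2\le4A\,D(Q',Q)$.*

*Proof.* We treat one row first and then the general case.

1) Suppose that $Q$ and $Q'$ differ only in row $a$. Let $\alpha\le1\le\beta$ be the smallest and largest of the ratios $Q'(a,b)/Q(a,b)$. Let $r$ be the vector $p'/p$, rescaled so that $r(a)=1$. Stationarity of $p'$ at state $b$ reads
$$r(b)=w(a)\frac{Q'(a,b)}{Q(a,b)}+\sum_{c\ne a}w(c)\,r(c),\qquad w(c):=\frac{p(c)Q(c,b)}{p(b)}.$$
The weights $w(c)$ are positive, and they sum to $1$ by stationarity of $p$. If $b$ maximizes $r$, then $r(b)\le w(a)\beta+(1-w(a))r(b)$, so $\max r\le\beta$. In the same way, $\min r\ge\alpha$.

Hence every entry of $p'/p=r/\langle p,r\rangle$ lies in $[\alpha/\beta,\beta/\alpha]$. Using $\beta\ge1$ and (4),
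$$H(p,p')^2\le\Big(1-\sqrt{\alpha/\beta}\Big)^2\sum_b\max\{p(b),p'(b)\}\le2\big(\sqrt\beta-\sqrt\alpha\big)^2\le4\big(h(\alpha)+h(\beta)\big)\le4D(Q',Q).$$

2) In general, turn $Q$ into $Q'$ one row at a time. Let $D_a$ be the contribution of row $a$ to $D(Q',Q)$. The triangle and Cauchy–Schwarz inequalities give $H(p,p')\le2\sum_a\sqrt{D_a}\le2\sqrt{A\,D(Q',Q)}$. $\square$

The second lemma bounds the estimated regret on every sample path.

**Lemma V.2.** *For $0<\eta\le\frac1{16}$ and every $P\in\mathcal Q$,*
$$\sum_{t=1}^T\langle P-Q^t,U^t\rangle\le\frac{\psi(P)-\psi(Q^1)}{\eta}+\sum_{t=1}^T\Big(2\eta|\varepsilon^t|+4\eta\|p^t-p^{t-1}\|_1-\frac{D^t}{4\eta}\Big).$$

*Proof.* We telescope a potential and then bound each summand.

1) The function $\Phi^t$ is linear minus $\psi$, and its maximizer is interior. Therefore $\Phi^t(Q^{t+1})=\Phi^t(Q^t)-D^t$. For $W^t:=\Phi^t(Q^t)-\eta\langle Q^t,M^t\rangle$, this gives
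$$\begin{aligned}W^{t+1}&=\Phi^t(Q^{t+1})+\eta\langle Q^{t+1},U^t-M^t\rangle\\&=W^t+\eta\langle Q^t,U^t\rangle+\eta\langle Q^{t+1}-Q^t,U^t-M^t\rangle-D^t.\end{aligned}$$
We have $W^1=-\psi(Q^1)$ and $W^{T+1}=\max\Phi^{T+1}\ge\eta\sum_t\langle P,U^t\rangle-\psi(P)$. Summing over $t$ yields
$$\eta\sum_{t=1}^T\langle P-Q^t,U^t\rangle\le\psi(P)-\psi(Q^1)+\sum_{t=1}^T\big(\eta\langle Q^{t+1}-Q^t,U^t-M^t\rangle-D^t\big).\tag{7}$$

2) Fix $t$, and let $\zeta:=D^t+2\sqrt{D^t}$ and $\delta:=\frac12\|p^t-p^{t-1}\|_1$. By (2),
$$U^t-M^t=\frac{\varepsilon^t}{p^t(a^t)}\,p^te_{a^t}^\top+(p^t-p^{t-1})(m^t)^\top .$$
Pair each term with $Q^{t+1}-Q^t$ and apply (5). By stationarity, the first term contributes at most
$$|\varepsilon^t|\,\zeta\sum_a\frac{p^t(a)Q^t(a,a^t)}{p^t(a^t)}=|\varepsilon^t|\,\zeta .$$
Each row of $Q^{t+1}-Q^t$ has sum $0$ and $\ell_1$ norm at most $\zeta$. Its product with $m^t\in[0,1]^A$ is thus at most $\zeta/2$ in absolute value, so the second term contributes at most $\delta\zeta$.

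Since $|\varepsilon^t|,\delta\le1$ and $\eta\le\frac1{16}$, the inequality $2xy\le x^2+y^2$ gives
$$\eta(|\varepsilon^t|+\delta)\zeta\le\frac{D^t}8+\Big(\frac{D^t}2+2\eta^2|\varepsilon^t|^2\Big)+\Big(\frac{D^t}8+8\eta^2\delta^2\Big)\le\frac34D^t+2\eta^2|\varepsilon^t|+8\eta^2\delta .$$
Substitute this into (7) and divide by $\eta$. $\square$

Taking expectations gives the bound for an individual agent.

**Theorem V.3.** *If agent $n$ runs the algorithm with $0<\eta\le\frac1{16}$, then*
$$R_n^{\rm swa}(T)\le1+\frac{A_n^2\ln T}{\eta}+\mathbf E\sum_{t=1}^T\Big(2\eta\|u_n^t-u_n^{t-1}\|_1+4\eta\|p_n^t-p_n^{t-1}\|_1-\frac{D_n^t}{4\eta}\Big).\tag{8}$$

*Proof.* We choose a comparator and then sum the prediction errors.

1) Let $F$ attain the maximum in (1), and let $P_F$ be the matrix whose row $a$ is $e_{F(a)}^\top$. Set $P:=(1-\frac1T)P_F+\frac1TQ^1$. Since $P\ge Q^1/T$ entrywise, $\psi(P)-\psi(Q^1)\le A^2\ln T$. Stationarity, $u^t\in[0,1]^A$, and unbiasedness give, in that order,
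$$R^{\rm swa}(T)=\mathbf E\sum_t(p^t)^\top(P_F-Q^t)u^t\le1+\mathbf E\sum_t(p^t)^\top(P-Q^t)u^t=1+\mathbf E\sum_t\langle P-Q^t,U^t\rangle .$$

2) The error $\varepsilon^t$ is the change in the reward of $a^t$ since that action was last played, or since time $0$. For each action, these time intervals do not overlap. Hence $\sum_t|\varepsilon^t|\le\sum_t\|u^t-u^{t-1}\|_1$, and Lemma V.2 gives (8). $\square$

Summing over the agents gives the main result. Let
$$\eta_\star:=\tfrac1{32}(\ln T/T)^{1/4}N^{-1/2},\qquad B:=N^{3/2}A_{\max}^2T^{1/4}(\ln T)^{3/4}.$$
Here $\eta_\star\le\frac1{32}$ is the learning rate of [1].

**Corollary V.4.** *If all agents run the algorithm with $\eta=\eta_\star$, then*
$$\sum_{n\in[N]}R_n^{\rm swa}(T)\le\Big(33+\frac{A_{\max}}{2048N}\Big)B+N .$$

*Proof.* Write $A:=A_{\max}$, $\kappa:=4A$, and $S^t:=\sum_nD_n^t$. Let $1\le t<T$. By Lemma V.1 and (6), the joint strategy of any set of agents moves by at most $\sqrt{\kappa S^t}$ in Hellinger distance between rounds $t$ and $t+1$. Therefore
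$$\|u_n^{t+1}-u_n^t\|_1\le A\sqrt{\kappa S^t},\qquad\|p_n^{t+1}-p_n^t\|_1\le2\sqrt{\kappa S^t}.$$
Sum (8) over $n$, and pair the movement in round $t+1$ with $S^t$. By completing the square, each pair contributes at most
$$2\eta N(A+4)\sqrt{\kappa S^t}-\frac{S^t}{4\eta}\le4\kappa\eta^3N^2(A+4)^2 .$$
The movement in round $1$ contributes at most $2\eta NA$, since $p_n^1=p_n^0$. Dropping $-S^T/(4\eta)$, we obtain
$$\sum_nR_n^{\rm swa}(T)\le N+2\eta NA+\frac{NA^2\ln T}{\eta}+4\kappa\eta^3N^2(A+4)^2T.\tag{9}$$
At $\eta=\eta_\star$, the second term is at most $NA/16\le B/2$, and the third equals $32B$. The fourth equals $\frac{(A+4)^2}{2048NA}B$, which is at most $\frac{A+24}{2048N}B$. $\square$

### B. Comparison with the Published Bounds

**The individual bound.** Lemma V.1 and (6) give
$$\sum_{t=1}^T\frac{D_n^t}{4\eta}\ge\frac1{64A_n\eta}\sum_{t=1}^T\|p_n^t-p_n^{t-1}\|_1^2 .$$
So (8) implies, with better constants, the inequality reached in Step 3 of the proof of [1, Thm. V.2].

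That proof ends by using $\|u_n^t-u_n^{t-1}\|_1\le\sum_{k\ne n}\|p_k^t-p_k^{t-1}\|_1$. Appendix E of [1] establishes this only for each coordinate separately, and the $\ell_1$ version is false. For example, let agent 2 have two actions, and let agent 1 earn $1$ when agent 2 plays its first action and $0$ otherwise. Then, for $t\ge2$,
$$\|u_1^t-u_1^{t-1}\|_1=\tfrac{A_1}2\|p_2^t-p_2^{t-1}\|_1 .$$

Changing one opponent's strategy at a time shows that the factor $A_n/2$ always suffices for $t\ge2$. The first round costs at most $2\eta A_n\le A_n^2\ln T/\eta$. Thus (8) yields
$$R_n^{\rm swa}(T)\le1+\frac{2A_n^2\ln T}\eta+\mathbf E\sum_{t=1}^T\Big(\max\{4,A_n\}\,\eta\sum_{k\in[N]}\|p_k^t-p_k^{t-1}\|_1-\frac{\|p_n^t-p_n^{t-1}\|_1^2}{64A_n\eta}\Big).$$
For $A_n\le4$, this implies [1, Thm. V.2] as printed. For every $A_n$, it is stronger than the repaired statement, in which the printed coefficient $4\eta$ of the opponents' movement becomes $4A_n\eta$.

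**The total bound.** The main claim of [1], its Corollary V.3, is the bound $192B+2N$. With the missing factor restored, the calculation there gives $(64+A_{\max}/8)B+2N$, which implies the claim for $A_{\max}\le1024$. Corollary V.4 is stronger than this repaired bound for all $N$, $A_{\max}$, and $T$.

Corollary V.4 gives the printed claim whenever $A_{\max}\le3\cdot10^5N$. For larger $A_{\max}$, the claim still holds if $T\le10^{17}$, because then $NT\le192B$.

The dependence of our leading factor on $A_{\max}$ comes from the factor $A$ in Lemma V.1. A change of regularizer removes it. This supplementary result is proved in the Appendix, and nothing above depends on it.

**Proposition V.5.** *Let $Z(Q)$ be the spanning-tree polynomial defined in Appendix A. If all agents use $\eta=\eta_\star$ and replace $\psi$ in (3) by $\tilde\psi:=2\psi+\ln Z$, then in every game*
$$\sum_{n\in[N]}R_n^{\rm swa}(T)\le65B+N .$$

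## VI. CONCLUSION

Two elementary lemmas prove the $\tilde O(T^{1/4})$ swap regret of OFTRL-LogBar-Bandit in every finite game, with better bounds than the original argument supports.

Because of the gap in [1], two printed claims about the unmodified algorithm are established neither there nor here. They are the coefficient $4\eta$ when $A_n>4$, and the constant $192$ when both $A_{\max}>3\cdot10^5N$ and $T>10^{17}$. We have not refuted either claim.

## REFERENCES

[1] Z. Huang and J. Pan, "Faster Convergence for Unknown-Game Bandits," version with appendices.

[2] A. Blum and Y. Mansour, "From External to Internal Regret," *JMLR*, vol. 8, 2007.

[3] A. Rakhlin and K. Sridharan, "Online Learning with Predictable Sequences," in *Proc. COLT*, 2013.

[4] V. Syrgkanis, A. Agarwal, H. Luo, and R. E. Schapire, "Fast Convergence of Regularized Learning in Games," in *Proc. NeurIPS*, 2015.

[5] X. Chen and B. Peng, "Hedging in Games: Faster Convergence of External and Swap Regrets," in *Proc. NeurIPS*, 2020.

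[6] I. Anagnostides, G. Farina, C. Kroer, C.-W. Lee, H. Luo, and T. Sandholm, "Uncoupled Learning Dynamics with $O(\log T)$ Swap Regret in Multiplayer Games," in *Proc. NeurIPS*, 2022.

[7] C.-Y. Wei and H. Luo, "More Adaptive Algorithms for Adversarial Bandits," in *Proc. COLT*, 2018.

[8] M. Zhang, "Toward Optimal Second-Order Path-Length Guarantee for Adversarial Multi-Armed Bandits," arXiv:2608.15996, 2026.

[9] P. Joulani, A. György, and C. Szepesvári, "A Modular Analysis of Adaptive (Non-)Convex Optimization: Optimism, Composite Objectives, and Variational Bounds," in *Proc. ALT*, 2017.

[10] C. A. O'Cinneide, "Entrywise Perturbation Theory and Error Analysis for Markov Chains," *Numerische Mathematik*, vol. 65, 1993.

[11] V. Pollatos and A. Marchesi, "Breaking the Square-Root Barrier for Linear Swap Regret in Polyhedral Games," arXiv:2611.33081, 2026.

[12] T. Tsuchiya, "Sublogarithmic Swap Regret in Multiplayer General-Sum Games via Hybrid Regularization," preprint, 2026 (cited from memory).

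[13] J. Ha and H. Luo, "Cautiously Adaptive Optimistic Hedge in General-Sum Games: Constant Regret and (Doubly) Exponential Improvement," arXiv:2611.41020, 2026.

[14] V. Anantharam and P. Tsoucas, "A Proof of the Markov Chain Tree Theorem," *Statistics & Probability Letters*, vol. 8, no. 2, 1989.

## APPENDIX

### A. Useful Facts

A *rooted tree* on the action set is an acyclic directed graph in which one vertex, the root, has no outgoing edge and every other vertex has exactly one. With $\mathcal T$ ranging over all rooted trees, define
$$Z(Q):=\sum_{\mathcal T}\prod_{e\in\mathcal T}Q(e),\qquad\mu_Q(\mathcal T):=\frac1{Z(Q)}\prod_{e\in\mathcal T}Q(e).$$

**Theorem A.1** (Markov chain tree theorem [14]). *For $Q\in\mathcal Q$, the root of a tree drawn from $\mu_Q$ follows the stationary distribution of $Q$.*

We also use two facts about $H$. First, $\mathrm{KL}(\mu\|\mu')=-2\sum\mu\ln\sqrt{\mu'/\mu}\ge H(\mu,\mu')^2$, by $\ln x\le x-1$. Second, passing to a marginal cannot increase $H$, by Cauchy–Schwarz.

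### B. Proof of Proposition V.5

*Proof.* We compute the new divergence and then check each use of $\psi$ in Sec. V-A.

1) Let $Q,Q'\in\mathcal Q$ have stationary distributions $p,p'$. For each entry $e$, put $x_e:=Q'(e)/Q(e)$ and
$$\pi_e:=\mu_Q(e\in\mathcal T)=Q(e)\,\partial_e\ln Z(Q)\in[0,1].$$
The Bregman divergence of $\ln Z$ is $\ln\frac{Z(Q')}{Z(Q)}-\sum_e\pi_e(x_e-1)$, whereas $\mathrm{KL}(\mu_Q\|\mu_{Q'})=\ln\frac{Z(Q')}{Z(Q)}-\sum_e\pi_e\ln x_e$. By Appendix A, the divergence of $\tilde\psi$ therefore satisfies
$$\tilde D(Q',Q)=\sum_e(2-\pi_e)h(x_e)+\mathrm{KL}(\mu_Q\|\mu_{Q'})\ge D(Q',Q)+H(p,p')^2 .$$
It follows that $\tilde\psi$ is strictly convex and that (5) holds with $\tilde D$. Moreover, $H(p,p')^2\le\tilde D(Q',Q)$ replaces Lemma V.1.

2) We can write
$$\tilde\psi(Q)=\ln\sum_{\mathcal T}\prod_eQ(e)^{\mathbf 1[e\in\mathcal T]-2},$$
where every exponent is $-1$ or $-2$. Hence $\tilde\psi\ge\psi$ on $\mathcal Q$, so the maximizer in (3) exists and is interior. The same formula shows that $P\ge Q^1/T$ implies $\tilde\psi(P)-\tilde\psi(Q^1)\le2A^2\ln T$. Finally, the unique minimizer $Q^1$ of $\tilde\psi$ is invariant under relabeling the actions, so $p^1$ is uniform and equals $p^0$.

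3) The proofs of Lemma V.2, Theorem V.3, and (9) now apply with $\tilde D$ in place of $D$, with the $\ln T$ term doubled, and with $\kappa=1$. At $\eta=\eta_\star$, they give
$$\sum_nR_n^{\rm swa}(T)\le N+\frac B2+64B+\frac{(A_{\max}+4)^2}{8192\,NA_{\max}^2}\,B\le N+65B .\qquad\square$$
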